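# A Sharp Augmentation Threshold for Competitive Migration of Small Service Chains in the Edge-cloud Continuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Services for mobile users run as chains of virtual functions on a tree of datacenters, and they must be migrated when users move or traffic changes. We ask how much spare capacity an online orchestrator needs to keep its total migration and operating cost within a constant factor of the offline optimum. Suppose that the tree has $h$ tiers, and that the CPU demand of each chain on each datacenter varies by at most a factor $K$ below a declared peak. For chains that are small relative to the datacenters, the critical resource augmentation is exactly $Kh/(K+h-1)$. With $1+\varepsilon$ times this augmentation, plus room for $3h$ chains per datacenter for each scale of migration cost, a deterministic algorithm is $O(h^3/\varepsilon^5)$-competitive, whatever the number of chains, datacenters and periods. Below the critical value, the ratio for $n$ chains is $2^{\Omega(n)}$ for deterministic algorithms and $\Omega(n)$ for randomized ones, even if no user moves. The threshold extends to a separate augmentation factor for every datacenter. If demands are unrestricted, the threshold is $h$ and chains need not be small. The optimal deterministic ratio at augmentation $(1+\varepsilon)h$ is then $\Theta(h)$ for fixed $\varepsilon$.

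## I. Introduction

An edge-cloud network is a hierarchy of datacenters. Those near the radio access points offer short delays but little capacity, while those near the root are large and cheap. An orchestrator places each user's service chain on a datacenter close enough to meet its target delay. As users move and traffic varies, placements become infeasible or expensive, and chains have to be migrated.

Cohen, Chiasserini, Giaccone and Scalosub [1] formalized this task as the *Deployment and Migration Problem* (DMP). They proved that a bottom-up algorithm finds a feasible placement if capacities are multiplied by the ratio between the largest and the smallest CPU demand. Their guarantee concerns feasibility in one decision period, and gives no bound on cost. When a local repair fails, their algorithm places all chains afresh. In their experiments these reshuffles dominate the migration cost under tight capacity, and that cost drops steeply as capacity is added. This raises the question of how much augmentation is needed to avoid unnecessary migrations.

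Feasibility alone is cheap, since room for one extra chain per datacenter is enough [2]. We show that avoiding reshuffles costs more, and for small chains we determine exactly how much. We compare an online algorithm on the augmented network with the best sequence of placements on the original one. Let $h$ be the number of tiers, and let $K$ bound the factor by which the demand of one chain on one datacenter varies below its declared peak. The paper makes the following contributions.

- We define a quantity $\Gamma(\mathbf R)$ for each vector $\mathbf R$ of per-datacenter augmentation factors. For small chains, a bounded competitive ratio is attainable if $\Gamma(\mathbf R)<1$ and impossible if $\Gamma(\mathbf R)>1$. For equal factors the threshold is $Kh/(K+h-1)$.
- Above the threshold, we give a deterministic algorithm for small chains whose ratio depends only on $h$ and on the distance from the threshold. It allows arbitrary mobility, arrivals, departures and operating costs.
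- Below the threshold, we show that a deterministic algorithm can be forced to migrate a constant fraction of all chains in every period, for exponentially many periods, although one fixed placement is feasible throughout. Randomized algorithms have ratio $\Omega(n)$ with $n$ chains.
- With no assumption on demands, augmentation $(1+\varepsilon)h$ gives ratio $O(h/\varepsilon^3)$. Both the threshold $h$ and the linear dependence of the deterministic ratio on $h$ are optimal.
- If the input is independent of the algorithm's random choices, augmentation $1+\varepsilon$ suffices together with a reserve that grows logarithmically with time. Below the threshold this growth is necessary.

Sec. II and Sec. III give the model and the problem, and Sec. IV states the results. Sec. V computes fractional placements, Sec. VI makes them integral, and Sec. VII combines the two steps. Sec. VIII proves the lower bounds. Related work and conclusions follow in Sec. IX and Sec. X.

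## II. Modeling the edge-cloud system

### A. Network model

The set $\mathcal S$ of $m$ datacenters forms a rooted tree, whose leaves are the Points of Access (PoAs). Datacenter $s$ has capacity $C_s>0$. We let $\mathcal P$ be the family of leaf-to-root paths, viewed as sets of datacenters, and put $h=\max_{P\in\mathcal P}|P|$.

### B. Services and demands

Time is divided into decision periods $t=1,2,\dots$. Each chain is active during an interval of periods, and $\mathcal H_t$ is the set of chains active in period $t$. At the start of the period the orchestrator learns $\mathcal H_t$ and, for each $u\in\mathcal H_t$:

- a nonempty set $\mathcal S_{ut}$ of *delay-feasible* datacenters, contained in the path from the current PoA of $u$ to the root;
- for each $s\in\mathcal S_{ut}$, the CPU *demand* $\mu_{ust}\ge0$ needed to meet the target delay on $s$;
- for each $s\in\mathcal S_{ut}$, an *operating cost* $c_{ust}\ge0$, which covers computation and bandwidth.

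In [1] these quantities are derived from a queueing model. Here they are arbitrary, apart from the following condition.

**Demand fluctuation.** On arrival, chain $u$ declares a *peak* $\nu_{us}>0$ for each datacenter, and
$$\nu_{us}/K\le\mu_{ust}\le\nu_{us}\qquad\text{whenever } s\in\mathcal S_{ut}. \tag{1}$$
Peaks may differ arbitrarily between chains and between datacenters. We write $\hat\nu_s$ for the largest peak on $s$. The case $K=1$ describes mobile users with steady demands. The case $K=\infty$, with $1/K=0$, stands for unrestricted demands. The augmentation factor of [1] is always a valid value of $K$.

## III. The online deployment and migration problem

**Decision variables.** In period $t$, without knowing the future, the orchestrator places each $u\in\mathcal H_t$ on one datacenter of $\mathcal S_{ut}$. We set $y_{ust}=1$ if this datacenter is $s$, and $y_{ust}=0$ otherwise.

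**Constraints.** The *load* of $s$ is $\sum_u\mu_{ust}y_{ust}$. In all such sums, terms with $s\notin\mathcal S_{ut}$ are zero. A placement is *feasible* if every load is at most $C_s$, and we assume that every period has a feasible placement. An algorithm *with augmentation* $\mathbf R=(R_s)_{s\in\mathcal S}$, where $R_s\ge1$, must always keep the load of $s$ at most $R_sC_s$.

**Costs.** Chain $u$ pays its operating cost in each period. It also pays a *migration cost* $\chi_u>0$, known on arrival, for its first deployment and for each change of datacenter. Let $L$ be the number of distinct values of $\lfloor\log_2\chi_u\rfloor$, so that $L=1$ for equal migration costs. If the cost of a migration depends on its endpoints and lies in $[\chi_u,A\chi_u]$, our competitive ratios grow by at most a factor $A$.

**Objective.** Let $\mathrm{OPT}$ be the least total cost of a sequence of feasible placements, chosen with full knowledge of the input. Note that $\mathrm{OPT}\ge\sum_u\chi_u$. An algorithm is *$\alpha$-competitive* if its expected cost on every fixed finite input is at most $\alpha\,\mathrm{OPT}+\alpha_0$. Our upper bounds have $\alpha_0=0$. Our lower bounds allow $\alpha_0$ to depend on the network and on the number of chains.

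## IV. Solution overview and main results

### A. The threshold

Suppose that a fraction $q$ of some identical chains are at their peak, and that the others are at their minimum. The former then account for a share
$$g(q)=\frac{Kq}{1+(K-1)q}$$
of the total demand. For $K=\infty$, set $g(0)=0$ and $g(q)=1$ for $q>0$.

**Definition 1.** *Let $\Delta(P)$ be the set of probability distributions on $P$. Then*
$$\Gamma(\mathbf R)=\max_{P\in\mathcal P}\ \max_{q\in\Delta(P)}\ \sum_{s\in P}\frac{g(q_s)}{R_s}.$$

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\Gamma(\mathbf R)\le1$.*

*(a) If $K<\infty$, there is a deterministic $O(h^3/\varepsilon^5)$-competitive algorithm that keeps the load of every $s$ at most $(1+\varepsilon)R_sC_s+3hL\hat\nu_s$.*

*(b) If $K=\infty$, there is a deterministic $O(h/\varepsilon^3)$-competitive algorithm that keeps the load of every $s$ at most $(1+\varepsilon)R_sC_s$. It needs no declared peaks.*

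The hidden constants are absolute. In (b) the hypothesis reads $\sum_{s\in P}1/R_s\le1$ for all $P\in\mathcal P$.

**Theorem 3.** *Fix a tree, its capacities, $K\in[1,\infty]$, and $\mathbf R$ with $\Gamma(\mathbf R)>1$. There is $\gamma>0$ such that, for infinitely many $n$, every algorithm with augmentation $\mathbf R$ has competitive ratio at least $2^{\gamma n}$ on inputs with $n$ chains if it is deterministic, and at least $\gamma n$ if it is randomized. This holds even if the chains never leave or change PoA, and have unit migration costs, zero operating costs and demands $O(C_s/n)$.*

**Corollary 4.** *Suppose that $\Gamma(\mathbf R)<1$, and let $\varepsilon=\min\{1,(1/\Gamma(\mathbf R)-1)/2\}$. If $\hat\nu_s\le\varepsilon C_s/(3hL)$ for all $s$, then augmentation $\mathbf R$ admits a deterministic $O(h^3/\varepsilon^5)$-competitive algorithm. If $\Gamma(\mathbf R)>1$, no bounded ratio is possible, however small the chains are. For $R_s\equiv R$, the two cases are $R>R^*$ and $R<R^*$, where*
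$$R^*=\frac{Kh}{K+h-1}\qquad(R^*=h\text{ if }K=\infty).$$

*Proof.* Let $\mathbf R'=\Gamma(\mathbf R)\,\mathbf R$. Then $\Gamma(\mathbf R')=1$, and taking a unit vector for $q$ shows that $R'_s\ge1$. Theorem 2 applied to $\mathbf R'$ gives load at most $(1+2\varepsilon)R'_sC_s\le R_sC_s$. The second claim is Theorem 3. For equal factors, concavity of $g$ shows that the uniform distribution on a longest path attains the maximum. Hence $\Gamma=h\,g(1/h)/R=R^*/R$. ∎

For $K=1$ the threshold is 1. Thus mobility and differences between small chains require only an arbitrarily small margin, and the threshold is due entirely to fluctuation. With three tiers and tenfold fluctuation it is $2.5$.

The corollary also shows how to shift spare capacity from the edge to the cloud. For finite $K$ we have $g(q)\le Kq$ and $g(q)\le1-(1-q)/K$. So $\Gamma\le1$ when $R_s=1$ at the leaves and $R_s=K^2$ elsewhere.

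The growth rates in Theorem 2(b) and in the deterministic part of Theorem 3 are the right ones. Every metrical task system with $N$ states has deterministic competitive ratio exactly $2N-1$ [3]. A single chain on a path is such a system with $h$ states, so no augmentation gives a deterministic ratio below $2h-1$. A fixed set of $n$ chains is such a system with $m^n$ states, so ratio $2m^n-1$ is attainable without augmentation.

Randomization postpones the failure below the threshold for an exponentially long time.

**Theorem 5.** *Let $0<\varepsilon\le1$, let demands be unrestricted, and let $\hat\mu_{st}$ be the largest demand on $s$ in period $t$. There is a randomized algorithm that always keeps the load of $s$ in period $t$ at most $(1+\varepsilon)C_s+10\varepsilon^{-1}\ln(2mt^2)\,\hat\mu_{st}$. On every input fixed in advance, its expected cost is $O(\varepsilon^{-1}\log(2h/\varepsilon))\,\mathrm{OPT}$.*

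### B. Solution concept

The algorithm of Theorem 2 has three steps. First, it maintains a competitive fractional placement (Sec. V). Second, it replaces the fluctuating demands by *virtual sizes*, which change only when the fractional placement changes substantially (Sec. VI-A and VI-B). This is where $\Gamma$ enters. Third, it rounds the chains in independent blocks of bounded size (Sec. VI-C). All rounding errors of a block are sent to its lowest datacenter, so that they do not accumulate towards the root.

Throughout Secs. V–VII we set $\delta=\varepsilon/10$ and $\beta=\delta/h$.

## V. Allocating fractional shares

### A. The FS algorithm

This step uses the regularization method of [4], [5]. We include the analysis because we need operating costs and two different regularizers.

Let $\psi:[0,1]\to[0,1]$ be smooth, with $\psi(0)=0$ and $\psi'>0$. Define
$$D(a,b)=\int_b^a\big(\psi(\xi)-\psi(b)\big)\,d\xi\ \ge0,\qquad \Psi(b)=D(0,b).$$
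Then $\Psi'(b)=b\,\psi'(b)$, and expanding the integrals gives
$$D(e,b)-D(e,a)-D(a,b)=\big(\psi(a)-\psi(b)\big)(e-a). \tag{2}$$
For vectors indexed by $\mathcal S$, $D$ denotes the sum over all coordinates.

The *FractionalShares* (FS) algorithm keeps a vector $x_{ut}=(x_{ust})_{s\in\mathcal S}$ for each chain, equal to zero before the chain arrives. In period $t$ it chooses $x_{ut}\in\Delta(\mathcal S_{ut})$, for all $u\in\mathcal H_t$, to minimize
$$\sum_{u\in\mathcal H_t}\Big(\langle c_{ut},x_{ut}\rangle+\chi_uD(x_{ut},x_{u,t-1})\Big)$$
subject to
$$\sum_u\mu_{ust}x_{ust}\le(1+\delta)C_s\qquad\text{for all }s. \tag{3}$$
This convex program is feasible because the period has a feasible placement.

### B. Performance analysis

We measure the operating cost of FS, and the amount by which its shares decrease, by
$$F_{\rm op}=\sum_t\sum_{u\in\mathcal H_t}\langle c_{ut},x_{ut}\rangle,\qquad
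F_{\rm dec}=\sum_t\sum_{u\in\mathcal H_t}\chi_u\sum_s\big(\Psi(x_{u,s,t-1})-\Psi(x_{ust})\big)_+ .$$

**Lemma 6.** *Both $F_{\rm op}$ and $F_{\rm dec}$ are at most $4\,\mathrm{OPT}/\delta$.*

*Proof.* All constraints are linear, so (3) has Lagrange multipliers $p_{st}\ge0$, which vanish unless the constraint is tight. Fix $t$ and $u\in\mathcal H_t$. Write $x=x_{ut}$, $x'=x_{u,t-1}$ and, for $s\in\mathcal S_{ut}$,
$$\ell_s=c_{ust}+p_{st}\mu_{ust}\ge0,\qquad G_s=\ell_s+\chi_u\big(\psi(x_s)-\psi(x'_s)\big).$$
By optimality, every $s$ with $x_s>0$ minimizes $G_s$ over $\mathcal S_{ut}$. Since $\sum_sx_s=1\ge\sum_sx'_s$, one such $s$ has $x_s\ge x'_s$. Hence $G_s\ge0$ for all $s\in\mathcal S_{ut}$.

Put $V_{ut}=\langle\ell,x\rangle+\chi_uD(x,x')$ and $V=\sum_{u,t}V_{ut}$. Clearly $F_{\rm op}\le V$. Identity (2) with $e=0$ gives
$$\chi_u\big(\Psi(x'_s)-\Psi(x_s)\big)=\chi_uD(x_s,x'_s)+\chi_ux_s\big(\psi(x'_s)-\psi(x_s)\big).$$
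The last term is at most $\ell_sx_s$ for $s\in\mathcal S_{ut}$, because $G_s\ge0$, and it is zero for other $s$. Hence $F_{\rm dec}\le V$.

It remains to bound $V$. Let $e$ be the unit vector of the datacenter on which the optimum places $u$ in period $t$. Then $\langle G,x-e\rangle\le0$, which by (2) means
$$V_{ut}\le\langle\ell,e\rangle+\chi_u\big(D(e,x')-D(e,x)\big).$$
The last term telescopes over each maximal interval in which the optimum keeps $u$ on one datacenter. Since $D(1,b)\le1$ and $D(0,b)\le b$, we always have $D(e,x')\le2$. Each interval thus contributes at most $2\chi_u$, and the optimum pays $\chi_u$ at its start. As the optimum respects the capacities,
$$V\le2\,\mathrm{OPT}+\sum_{s,t}p_{st}C_s .$$
On the other hand,
$$V\ge\sum_{s,t}p_{st}\sum_u\mu_{ust}x_{ust}=(1+\delta)\sum_{s,t}p_{st}C_s .$$
Together these give $V\le2(1+\delta)\mathrm{OPT}/\delta\le4\,\mathrm{OPT}/\delta$. ∎

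## VI. A stable solution to the placement problem

In this section $\Gamma(\mathbf R)\le1$, and FS runs with $\psi(\xi)=\xi/(\xi+\beta)$.

### A. Preliminaries

Each chain stores a *snapshot* $\bar x_u$ of its shares. Taking a snapshot in period $t$ sets
$$\bar x_{us}=\begin{cases}(1-\delta)x_{ust}&\text{if }x_{ust}\ge2\beta,\\0&\text{otherwise.}\end{cases}$$
A chain takes a snapshot on arrival, and again whenever $x_{ust}<\bar x_{us}$ for some $s$. After these updates, in every period,
$$\bar x_{us}\le x_{ust},\qquad \bar x_{us}\in\{0\}\cup[\beta,1],\qquad \sum_s\bar x_{us}\ge(1-\delta)(1-2h\beta)\ge1-3\delta. \tag{4}$$
In particular, the support of $\bar x_u$ is always delay-feasible. The next lemma shows that snapshots are rare.

**Lemma 7.** *Let $W$ be the sum of $\chi_u$ over all snapshots taken. Then $W\le(1+16h/\delta^3)\,\mathrm{OPT}$.*

*Proof.* First snapshots contribute $\sum_u\chi_u\le\mathrm{OPT}$. Between consecutive snapshots of a chain, one of its shares falls from some $\xi_0\ge2\beta$ to below $(1-\delta)\xi_0$, and $(1-\delta)\xi_0\ge\beta$. For $\xi\ge\beta$,
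$$\Psi'(\xi)=\frac{\beta\xi}{(\xi+\beta)^2}\ge\frac{\beta}{4\xi}.$$
So $\Psi$ falls by at least $\frac\beta4\ln\frac1{1-\delta}\ge\beta\delta/4$. The later snapshots therefore contribute at most $4F_{\rm dec}/(\beta\delta)$, and Lemma 6 applies. ∎

We convert a snapshot into *allowances*
$$z_{us}=\min\Big\{1,\ \frac{1+\delta}{1-3\delta}\,R_s\,\bar x_{us}\Big\}.$$
By (3) and (4), in every period,
$$\sum_u\mu_{ust}z_{us}\le\frac{(1+\delta)^2}{1-3\delta}\,R_sC_s . \tag{5}$$
A chain is *pinned* if $z_{us}=1$ for some $s$. It then stays on one such datacenter until its next snapshot, so $y_{ust}\le z_{us}$ for all $s$. Any other chain is *flexible*, and by (4) it satisfies
$$\sum_s\frac{z_{us}}{R_s}\ge1+\delta. \tag{6}$$
If $K=\infty$, the left side of (6) is at most $\Gamma(\mathbf R)\le1$, so every chain is pinned. In the rest of this section we assume $K<\infty$.

### B. Motivation for virtual sizes

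It is tempting to round so that the loads match the fractional loads under the current demands. Such a placement is fragile. The chains placed on $s$ may all rise to their peaks while the others fall, which overloads $s$ although its fractional load stays the same.

We guard against this event directly. Let
$$f(z)=\frac{z}{K-(K-1)z}$$
be the inverse of $g$ on $[0,1]$. Define the *virtual size* of $u$ on $s$ as
$$a_{us}=\nu_{us}\Big(1-z_{us}+\frac{z_{us}}K\Big).$$
Then $0<a_{us}\le\nu_{us}$ and $a_{us}f(z_{us})=\nu_{us}z_{us}/K$. These quantities depend only on the peaks and on the snapshot.

**Lemma 8.** *For every demand $\mu\in[\nu_{us}/K,\nu_{us}]$ and every $y\in\{0,1\}$,*
$$\mu y\le\mu z_{us}+a_{us}\big(y-f(z_{us})\big).$$

*Proof.* For $y=0$ the claim is $\nu_{us}z_{us}/K\le\mu z_{us}$. For $y=1$ it is $\mu(1-z_{us})\le\nu_{us}(1-z_{us})$. ∎

It therefore suffices to place the flexible chains so that their total virtual size on $s$ is at most about $\sum_ua_{us}f(z_{us})$. The next lemma shows that this is possible fractionally. The *options* of a flexible chain are the datacenters in $O_u=\{s:f(z_{us})\ge\beta\}$.

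**Lemma 9.** *Every flexible chain satisfies $\sum_{s\in O_u}f(z_{us})\ge1$.*

*Proof.* The support of $z_u$ lies on a path $P\in\mathcal P$. Let $F=\sum_{s\in P}f(z_{us})>0$, and suppose that $F<1+\delta$. Put $q_s=f(z_{us})/F$. The function $g$ is strictly increasing and concave, with $g(0)=0$. Hence, whenever $z_{us}>0$,
$$g(q_s)>g\Big(\frac{f(z_{us})}{1+\delta}\Big)\ge\frac{z_{us}}{1+\delta}.$$
By (6) this gives $\sum_sg(q_s)/R_s>1$, contradicting $\Gamma(\mathbf R)\le1$. So $F\ge1+\delta$. The datacenters outside $O_u$ contribute at most $h\beta=\delta$ to $F$. ∎

### C. The BP algorithm

The *anchor* of a flexible chain is its lowest option in the tree. Chains with a common anchor have all their options on one path, which allows us to round them without reference to any other chain.

**Lemma 10.** *Let $U$ be a set of flexible chains with anchor $s_0$. There are a placement of each $u\in U$ on one of its options, and a set $E\subseteq U$ of at most $h$ chains placed on $s_0$, such that for every $s$,*
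$$\sum_{u\in U\setminus E\ \text{placed on }s}a_{us}\le\sum_{u\in U}a_{us}f(z_{us}).$$

*Proof.* We use the vertex argument of [2]. Take variables $w_{us}\ge0$ for $u\in U$ and $s\in O_u$. Impose the equations $\sum_sw_{us}=1$ for $u\in U$, and the inequalities
$$\sum_{u\in U:\,s\in O_u}a_{us}w_{us}\le\sum_{u\in U}a_{us}f(z_{us})$$
for the at most $h$ datacenters $s$ on the path from $s_0$ to the root. By Lemma 9, taking $w_{us}$ proportional to $f(z_{us})$ is feasible.

A vertex of this polytope has at most $|U|+h$ positive coordinates, and each chain has at least one. Let $E$ consist of the at most $h$ chains that have more than one. Place these on $s_0$, and place the others as the vertex prescribes. ∎

The *BlockPlacement* (BP) algorithm sorts the flexible chains into *groups*. Two chains are in the same group if they have the same anchor $s$, the same value of $\lceil\log_2a_{us}\rceil$, and the same value of $\lfloor\log_2\chi_u\rfloor$. Each group is divided into *full blocks* of exactly
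$$B=\lceil2h^2/\delta^2\rceil$$
chains, and at most one *partial block* of fewer chains. Each block is placed by Lemma 10, and keeps its placement until the block is modified.

To insert a chain, BP adds it to the partial block of its group, creating that block if needed. When a chain is removed from a full block, BP fills the gap with a chain from the partial block. If there is none, the shortened block becomes the partial one. A removal from the partial block needs no further action. Each operation thus modifies at most two blocks, both in the group of the chain concerned.

### D. Ensuring feasibility

**Lemma 11.** *In every period, the load of $s$ is at most $(1+\varepsilon)R_sC_s+3hL\hat\nu_s$.*

*Proof.* Let $Z=\sum_u\mu_{ust}z_{us}$. Use $y_{ust}\le z_{us}$ for the pinned chains and Lemma 8 for the flexible ones. The load of $s$ is then at most
$$Z+\sum_{\text{blocks }U}\ \sum_{u\in U}a_{us}\big(y_{ust}-f(z_{us})\big).$$
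By Lemma 10, the inner sum is at most zero unless $U$ is anchored at $s$. In that case it is at most $h\max_{u\in U}a_{us}$.

Let $U$ be a full block anchored at $s$. Its virtual sizes on $s$ lie in some interval $(2^{i-1},2^i]$, and $f(z_{us})\ge\beta$ for each $u\in U$. Hence
$$h\,2^i\le\delta B\beta\,2^{i-1}\le\delta\sum_{u\in U}a_{us}f(z_{us})\le\delta\sum_{u\in U}\mu_{ust}z_{us}.$$
So the full blocks together contribute at most $\delta Z$.

For each $i$, at most $L$ partial blocks with virtual sizes in $(2^{i-1},2^i]$ are anchored at $s$. Only values $i\le i_0=\lceil\log_2\hat\nu_s\rceil$ occur. The partial blocks thus contribute at most
$$hL\Big(\hat\nu_s+\sum_{i<i_0}2^i\Big)\le3hL\hat\nu_s .$$
Finally, apply (5) and the inequality $(1+\delta)^3\le(1+10\delta)(1-3\delta)$, which holds for $\delta\le1/10$. ∎

## VII. Algorithmic solution to the online DMP

### A. The FSBP algorithm

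**Algorithm 1: FSBP, period $t$**

1. Remove the departed chains from their blocks, if any.
2. Compute the shares $x_{ut}$ by FS.
3. For each chain that is new or has $x_{ust}<\bar x_{us}$ for some $s$:
   - remove it from its block, if any, and take a snapshot;
   - if it is pinned, place it on a datacenter with $z_{us}=1$;
   - otherwise, insert it into its group.
4. Place each modified block by Lemma 10. Leave all other chains where they are.

*Proof of Theorem 2.* Every chain is placed in the support of its snapshot. By (4), its datacenter $s$ is delay-feasible and has $x_{ust}\ge\beta$. The operating cost is therefore at most $F_{\rm op}/\beta\le4h\,\mathrm{OPT}/\delta^2$.

(b) All chains are pinned, so (5) bounds the load by $(1+\varepsilon)R_sC_s$. A chain moves only when it takes a snapshot. By Lemma 7 the migration cost is at most $W=O(h/\varepsilon^3)\,\mathrm{OPT}$.

(a) The load bound is Lemma 11. A chain moves only when it takes a snapshot or lies in a modified block. Each snapshot of $u$ leads to at most one insertion and one later removal. These modify at most four blocks, each holding at most $B$ chains of migration cost below $2\chi_u$. The migration cost is thus at most $(1+8B)W=O(h^3/\varepsilon^5)\,\mathrm{OPT}$. ∎

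*Run-time analysis.* Each period requires one separable convex program with at most $h|\mathcal H_t|$ variables, which we assume is solved exactly. Each snapshot or departure requires $O(1)$ linear programs with at most $hB$ variables.

### B. A randomized variant

We use the rounding theorem of Shmoys and Tardos [6]. It turns any fractional assignment into an integral one within its support, with no greater cost. The load of each machine grows by at most the largest size of a job fractionally assigned to it.

*Proof of Theorem 5.* Run FS with $\psi(\xi)=\Lambda^{-1}\ln(1+\xi/\beta)$, where $\Lambda=\ln(1+1/\beta)$. Put $v_{ust}=(x_{ust}-\beta)_+$ and $\pi_{ut}=v_{ut}/\|v_{ut}\|_1$. Since $\|v_{ut}\|_1\ge1-\delta$, we have $\pi_{ut}\le x_{ut}/(1-\delta)$. After the arrival period we also have
$$\tfrac12\|\pi_{ut}-\pi_{u,t-1}\|_1\le\frac{\|v_{ut}-v_{u,t-1}\|_1}{1-\delta}.$$
Each chain independently keeps a *tentative* datacenter with distribution $\pi_{ut}$. Using a maximal coupling, it changes this datacenter with probability $\frac12\|\pi_{ut}-\pi_{u,t-1}\|_1$.

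For $\xi\ge\beta$ we have $\Psi'(\xi)\ge1/(2\Lambda)$. So the total decrease of the coordinates of $v$, weighted by $\chi_u$, is at most $2\Lambda F_{\rm dec}$. For each chain, the total increase exceeds the total decrease by at most 1. By Lemma 6, the tentative placements have expected total cost $O(\Lambda/\delta)\,\mathrm{OPT}$.

The tentative load $X$ of $s$ is a sum of independent variables in $[0,\hat\mu_{st}]$, with total mean at most $M=(1+\delta)C_s/(1-\delta)$. We may assume $\hat\mu_{st}>0$. Then
$$\mathbb E\,e^{\delta X/\hat\mu_{st}}\le e^{(e^\delta-1)M/\hat\mu_{st}}\le e^{\delta(1+\delta)M/\hat\mu_{st}}.$$
As $(1+\delta)M\le(1+\varepsilon)C_s$, Markov's inequality shows that $X$ exceeds the bound in the theorem with probability at most $1/(2mt^2)$. Call period $t$ *bad* if this happens for some $s$. Its probability is at most $1/(2t^2)$.

The algorithm uses the tentative placement, except that in a bad period it uses the Shmoys–Tardos rounding of the shares. The tentative process continues unaffected. The load bound then always holds. Bad periods add at most $F_{\rm op}$ to the operating cost. They add at most $2\chi_u\sum_t1/(2t^2)<2\chi_u$ to the expected migration cost of chain $u$. ∎

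### C. Other topologies

The threshold does not depend on the network being a tree. Let $\mathcal P$ be any family of sets of at most $h$ datacenters, and let the possible sets $\mathcal S_{ut}$ be the nonempty subsets of its members. Theorems 2(b), 3 and 5 hold with the same proofs.

For Theorem 2(a), order the datacenters so that each shares a member of $\mathcal P$ with fewer than $d$ later ones. One can always take $d=m$, and in a tree $d=h$. Let the anchor of a chain be its first option in this order. Lemma 10 then holds with $|E|\le d$. With $B=\lceil2dh/\delta^2\rceil$, the additive term becomes $3dL\hat\nu_s$ and the ratio becomes $O(dh^2/\varepsilon^5)$.

## VIII. Lower bounds

### A. Traffic surges

Assume $\Gamma(\mathbf R)>1$. By perturbing a maximizer in Definition 1, we obtain a path $P$, a distribution $q\in\Delta(P)$ with positive rational entries, and $\kappa>1$ such that
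$$\sum_{s\in P}\frac{g(q_s)}{R_s}=\kappa^2 .$$
Take $n$ large, with every $q_sn$ an integer. There are $n$ permanent chains, each with delay-feasible set $P$, unit migration cost and no operating cost. For $s\in P$ define
$$x_s=\frac{g(q_s)}{\kappa^2R_s},\qquad \nu_s=\frac{\kappa R_sC_s}{q_sn}.$$
Then $x\in\Delta(P)$. Every chain has peak $\nu_s$ on $s$. A *random placement* puts each chain independently on $s$ with probability $x_s$.

A *surge* is a period specified by a datacenter $s\in P$ and a set $A$ of $q_sn$ chains. The chains of $A$ have demand $\nu_s$ on $s$, and all other demands take the least value allowed by (1). There are at most $h2^n$ surges. A surge *overloads* a placement if some load then exceeds the unaugmented capacity.

**Lemma 12.** *There are constants $\theta,b>0$ such that the following hold for large $n$.*

*(i) For every placement $y$ there is a surge $\sigma(y)$ in which any placement respecting the augmented capacities differs from $y$ on at least $\theta n$ chains.*

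*(ii) Every fixed surge overloads a random placement with probability at most $2^{-2bn}$.*

*Proof.* (i) As $\sum_sq_s=1$, the placement $y$ has at least $q_sn$ chains on some $s$. Let $A$ consist of $q_sn$ of them. At most $R_sC_s/\nu_s=q_sn/\kappa$ chains of $A$ fit on $s$ during this surge. Take $\theta=(1-1/\kappa)\min_sq_s$.

(ii) We have $g(q_s)\big(q_s+(1-q_s)/K\big)=q_s$, also for $K=\infty$. In any surge, the expected load of any $s\in P$ is therefore at most
$$x_s\,n\,\nu_s\Big(q_s+\frac{1-q_s}K\Big)=\frac{q_sn\nu_s}{\kappa^2R_s}=\frac{C_s}\kappa .$$
The load is a sum of $n$ independent variables in $[0,\nu_s]$. By Hoeffding's inequality, it exceeds $C_s$ with probability at most
$$\exp\Big(-\frac{2n(1-1/\kappa)^2q_s^2}{\kappa^2R_s^2}\Big).$$
A union bound over $P$ completes the proof. ∎

### B. Proof of Theorem 3

Both inputs below start with one period of minimal demands, followed by arbitrarily many *phases*. In each phase some fixed placement is feasible throughout. The one for the first phase also serves the initial period. So the optimum pays at most $n$ per phase. Since the number of phases is arbitrary, the additive constant $\alpha_0$ plays no role.

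**Deterministic algorithms.** In each period, present $\sigma(y)$, where $y$ is the algorithm's current placement. A phase consists of $\lfloor2^{bn}\rfloor$ periods. By Lemma 12(ii) and a union bound, some placement is overloaded by none of the surges of the phase. By Lemma 12(i), the algorithm pays at least $\theta n$ per period. Its ratio is thus at least $\theta\lfloor2^{bn}\rfloor$.

**Randomized algorithms.** Let $r=\lceil2/b\rceil$, $J=\lfloor bn/\log_2(2r)\rfloor$ and $N=(2r)^J\le2^{bn}$. We first use the standard random-coding argument for list decoding. Draw $N$ independent random placements. The probability that some surge overloads at least $r$ of them is at most
$$h2^n\big(N2^{-2bn}\big)^r\le h2^{-n}<1 .$$
So we can fix placements $y^1,\dots,y^N$ such that every surge overloads fewer than $r$ of them.

A phase has $J$ rounds. Let $I_0=\{1,\dots,N\}$, and let $I_j$ be a uniformly random subset of $I_{j-1}$ of size $|I_{j-1}|/(2r)$. Round $j$ presents, in a fixed order, all surges that overload no $y^i$ with $i\in I_j$. The placement indexed by the single element of $I_J$ is feasible throughout the phase. Phases are drawn independently of each other and of the algorithm.

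Condition on the algorithm's random bits and on all choices made before round $j$. This determines the algorithm's placement $y$ at the start of the round. The surge $\sigma(y)$ overloads fewer than $r$ of the $y^i$, and each of their indices belongs to $I_j$ with probability at most $1/(2r)$. With probability at least $1/2$, round $j$ therefore contains $\sigma(y)$. In that event the algorithm migrates at least $\theta n$ chains during the round.

The expected cost of a phase is thus at least $\theta nJ/2$. By averaging over inputs, the ratio is at least $\theta J/2=\Omega(n)$. ∎

If capacities and augmentation factors are equal, we may take $q$ uniform. The chains of $A$ can then peak on all datacenters at once, with no change to the proof. So the bound holds already for $h$ identical machines and jobs whose sizes switch between two values.

Since $\Gamma$ is continuous, the construction also applies to $(1+\eta)\mathbf R$ for a small $\eta>0$. An additive reserve of $o(n)$ chains therefore does not help. One phase of the randomized construction has $2^{O(n)}$ periods. Hence, if $1+\varepsilon<R^*$, the reserve in Theorem 5 cannot be reduced to $o(\log t)$ chains.

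### C. Large chains

For finite $K$, the additive term in Theorem 2(a) cannot simply be dropped.

**Proposition 13.** *Let $h=K=2$, so that $R^*=4/3$, and let $R_s\equiv R<3/2$. If a chain may occupy half of a datacenter, the deterministic competitive ratio on stars with $N$ leaves and suitable capacities is $2^{\Omega(N)}$.*

*Proof.* Each leaf has capacity 2 and three chains, which have demand 1 on the leaf and demand 1 or 2 on the root. Migration costs are 1 and operating costs are 0. The root has capacity $4\kappa N/3$, where $\kappa>1$ and $\theta=2-4\kappa R/3>0$.

As $2R<3$, the algorithm always keeps a chain of every leaf on the root. In each period, choose one such chain per leaf. Give the chosen chains root demand 2, and the others root demand 1. After the algorithm responds, each leaf contributes at least 1 to the root load, and at least 2 if its chosen chain stayed. The root load is at most $(2-\theta)N$, so at least $\theta N$ chains migrate.

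Now put one uniformly random chain of each leaf on the root, and the other two on the leaf. In any fixed period the expected root load is at most $4N/3$. By Hoeffding's inequality, the root is overloaded with probability $2^{-\Omega(N)}$. The deterministic argument of Sec. VIII-B then applies. ∎

## IX. Related work

The DMP was introduced in [1], and a distributed solution was developed in [7]. Neither work gives a competitive bound on the cost over time. Wang et al. [8] apply regularization to resource allocation for mobile users in edge clouds, with workloads that may be split between datacenters. By Lemma 6, splittable chains need only augmentation $1+\delta$. The threshold found here arises because a chain must run in one place.

For unrelated machines with arriving jobs, Krishnaswamy, Li and Suriyanarayana [9] maintain a $(2+\varepsilon)$-approximate makespan with $O_\varepsilon(\log n)$ amortized reassignments. They also show that, with departures, even an offline algorithm may need polynomially many. This is a reason to compare migrations with those of an optimum.

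The closest work on the algorithmic side is that of Bhattacharya, Buchbinder, Levin and Saranurak [5]. They give a competitive algorithm for fractional packing-covering constraints, and Sec. V is a variant of their method. For jobs of fixed sizes with at most $h$ eligible machines, they deduce a deterministic $(2+\varepsilon)$-approximation with $O_\varepsilon(\log n\log h)$-competitive recourse. That result allows large jobs and any topology. For small chains on trees, the case $K=1$ of Theorem 2 lowers the augmentation to $1+\varepsilon$, removes the dependence on $n$, and includes operating costs. They also discuss updates to job sizes. By Theorem 3, the integral guarantee cannot extend to such updates if resizing is free for the benchmark, since already $K=h=4$ gives $R^*=16/7>2$.

Brodal and Fagerberg [10] maintain edge orientations with a constant-competitive number of flips, using slightly more than twice the benchmark's outdegree. This corresponds to Theorem 2(b) with two options per chain and unit demands. Placing a chain where its share is large, as we do for pinned chains, is the usual threshold rounding for covering programs.

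The expression $Kh/(K+h-1)$ has appeared in a static problem. Chaubey and Saule [11] obtain it as a lower bound for assigning tasks irrevocably to $h$ identical machines, when processing times are known within a factor $\sqrt K$ in either direction. Their adversary also inflates the tasks of the fullest machine. In our setting the algorithm sees the demands and may respond by migrating. We show that the same value is still an obstacle, and that for small chains it can be approached despite mobility, unrelated demands and costs.

## X. Conclusions

For small chains, we determined up to its boundary the set of augmentation vectors under which deployment and migration can be performed online at a bounded multiple of the optimal cost. With equal factors the threshold is $Kh/(K+h-1)$, and the deterministic ratio jumps there from exponential in the number of chains to independent of it. For unrestricted demands the threshold is $h$, for chains of any size.

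Three questions remain open. The first is the behavior at $\Gamma(\mathbf R)=1$. The second is the threshold for large chains and finite $K$, which by Proposition 13 can be higher. The third is the best dependence on $h$ in Theorem 2(a), which lies between $h$ and $h^3$.

## References

[1] I. Cohen, C. F. Chiasserini, P. Giaccone, and G. Scalosub, "Dynamic service provisioning in the edge-cloud continuum with provable guarantees," arXiv:2202.08903, 2022.

[2] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Mathematical Programming*, vol. 46, 1990.

[3] A. Borodin, N. Linial, and M. E. Saks, "An optimal on-line algorithm for metrical task system," *Journal of the ACM*, vol. 39, no. 4, 1992.

[4] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *SODA*, 2014.

[5] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," in *FOCS*, 2023. arXiv:2304.01889.

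[6] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Mathematical Programming*, vol. 62, 1993.

[7] I. Cohen, P. Giaccone, and C. F. Chiasserini, "Distributed asynchronous service deployment in edge-cloud multi-tier networks," arXiv:2312.11187.

[8] L. Wang, L. Jiao, J. Li, and M. Mühlhäuser, "Online resource allocation for arbitrary user mobility in distributed edge clouds," in *ICDCS*, 2017.

[9] R. Krishnaswamy, S. Li, and V. Suriyanarayana, "Online unrelated-machine load balancing and generalized flow with recourse," in *STOC*, 2023. arXiv:2211.16216.

[10] G. S. Brodal and R. Fagerberg, "Dynamic representations of sparse graphs," in *WADS*, 1999.

[11] M. Chaubey and E. Saule, "Replicated data placement for uncertain scheduling," in *IPDPS Workshops*, 2015. See also M. Chaubey, "Data replication for coping with uncertainty in scheduling," M.S. thesis, University of North Carolina at Charlotte, 2014.
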